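\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=magenta,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newenvironment{proof}{\noindent\textbf{Proof}.}{\hspace{\fill}$\Box$\medskip}
\numberwithin{equation}{section}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{The critical control price for a parametric elliptic boundary control problem with unbounded constraint sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} {\small We consider a parametric Neumann control problem for a semilinear elliptic equation with superlinear absorption, in any dimension $N\ge2$. The mixed constraint is one-sided, and the state cost may be unbounded from below. Under sign and monotonicity conditions on the leading terms of this cost, we find an explicit critical price $\gamma_*(x)$ for the control. If the weight of the quadratic control cost exceeds $\gamma_*$ uniformly, the solution map has nonempty compact values, is upper semicontinuous, and is continuous exactly where it is single-valued. If the weight is below $\gamma_*$ on a set of positive measure, the optimal value is $-\infty$. We also describe the transition for the Laplacian on a $C^3$ domain, with power absorption, gains of critical growth and a constant weight. As the weight decreases to $\gamma_*$, all optimal solutions blow up, and their boundary profile is an explicit power of the positive part of the mean curvature.}

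\medskip
\noindent{\bf Key words.} Parametric optimal control, upper semicontinuity, boundary control, coercivity, boundary layer, mean curvature.

\noindent{\bf AMS Subject Classifications.} 49J20 $\cdot$ 49K40 $\cdot$ 35J61.

\section{Introduction}

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded domain with $C^{1,1}$ boundary $\Gamma$ and outer unit normal $\nu$. We look for a control $u\in L^2(\Gamma)$ and a state $y$ which minimize
\begin{equation}\label{P1}
J(y,u,\mu):=\int_\Omega L(x,y,\mu^{(1)})\,dx+\int_\Gamma\big(\ell(x,y,\mu^{(2)})+\varphi(\mu^{(2)})u^2\big)\,d\sigma
\end{equation}
subject to
\begin{align}
&Ay+f(x,y)=0\ \text{ in }\Omega,\qquad \partial_{n_A}y=u+\lambda^{(1)}\ \text{ on }\Gamma,\label{P2}\\
&g(x,y)+u+\lambda^{(2)}\le0\ \text{ a.e. on }\Gamma.\label{P3}
\end{align}
Here $Ay=-\dv(a\nabla y)+a_0y$ and $\partial_{n_A}y=a\nabla y\cdot\nu$. Fix $r\ge2$ with $r>N-1$ and put
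$$U:=L^2(\Gamma),\qquad \Pi:=L^\infty(\Omega)\times L^\infty(\Gamma),\qquad \Lambda:=(L^r(\Gamma))^2.$$
The state space is $Y:=H^1(\Omega)\cap C(\overline\Omega)$ if $N=2$ and $Y:=H^1(\Omega)$ if $N\ge3$. For parameters $(\mu,\lambda)\in\Pi\times\Lambda$, we write $K(\lambda)\subset Y\times U$ for the admissible set, $V(\mu,\lambda)$ for the infimum of $J$ over it, and $S(\mu,\lambda)$ for the set of minimizers with finite cost.

The semicontinuity of $S$ for nonconvex problems was studied by Kien and Yao \cite{KY} for ordinary differential equations, and in \cite{Son1,Son2} for elliptic problems with two-sided constraints. With the one-sided constraint \eqref{P3} the admissible set is unbounded. Son and Dao \cite{SD} proved that $S$ is still upper semicontinuous if $N=2$ and $L,\ell$ are bounded from below. They later obtained local H\"older stability for a related planar problem under a second-order condition \cite{SD2}. In higher dimensions, where the states may be unbounded, Casas and Wachsmuth \cite{CW} proved existence and boundedness of optimal controls for unconstrained quadratic tracking.

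The existence proofs in \cite{CW,SD} obtain coercivity by discarding the state cost. This is impossible when the cost contains a gain which grows with the state. One must then decide whether absorption makes large states too expensive. Our goal is to find the exact price at which this happens, and to see how the solution map breaks down there.

There is a natural guess. Constraint \eqref{P3} bounds $y$ from above, so only $y=-s\to-\infty$ matters. Suppose that $A=-\Delta+a_0$, and that $f\approx-f_0(s)$, $L\approx-G(s)$ and $\ell\approx-Q(s)$ in this limit. A flat boundary layer solves $z''=f_0(z)$, $z(0)=s$, hence $z'=-h(z)$ with $h(s)^2=2\int_0^sf_0$. Its cost per unit area is
\begin{equation}\label{layer}
\varphi\,h(s)^2-Q(s)-W(s),\qquad W(s):=\int_0^s\frac{G}{h}.
\end{equation}
So the critical price should be $\limsup_{s\to\infty}(Q+W)/h^2$. However, controls may concentrate on the scale of the layer, and the guess can be wrong.

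\begin{example}\label{ex1}{\rm
Let $\Omega$ be the unit disc, $A=-\Delta+\frac1{27}$, $g(y)=y$, $\varphi=1$ and $\lambda=0$. Let $f$ be an odd increasing $C^1$ function equal to $y^3-y/27$ for $|y|\ge\frac13$. Take $L=12\sqrt2\,|y|^5$ and $\ell=-6y^4$. Then $h=s^2/\sqrt2$ and $Q+W=0$, so \eqref{layer} predicts coercivity.

For $|x_0|=1+\delta$ with $0<\delta\le1$, the function $z=|x-x_0|^{-1}\ge\frac13$ satisfies $\Delta z=z^3$ and $\partial_\nu z=\frac12(|x_0|^2-1)z^3-\frac12z$. Hence $(-z,-\partial_\nu z)\in K(0)$. Rescaling around $x_0$ gives, as $\delta\to0$,
$$\delta^3\!\int_\Gamma(\partial_\nu z)^2\to\frac{3\pi}8,\qquad \delta^3\!\int_\Omega z^5\to\frac49,\qquad\delta^3\!\int_\Gamma z^4\to\frac\pi2 .$$
Thus $\delta^3J\to\frac{3\pi}8+\frac{16\sqrt2}3-3\pi<0$, and $V=-\infty$.}
\end{example}

In this example $G$ is negative. We prove that the guess is right for superlinear absorption whenever $G/h^2$ is nonnegative and nondecreasing and $Q$ satisfies a one-sided condition (Theorem \ref{T1}). The main step is the inequality
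\begin{equation}\label{key}
\int_\Omega G(y^-)\le(1+\epsilon)\int_\Gamma W(y^-)+C_\epsilon,\qquad y^-:=\max\{-y,0\},
\end{equation}
which holds for all states with the same $C_\epsilon$. It says that no state collects essentially more interior gain than flat layers with the same boundary values. For critical powers we compute the next term of \eqref{layer}, and it determines how the optimal solutions blow up (Theorem \ref{T2}).

Several ingredients are classical. The function $h$ goes back to Keller \cite{Keller} and Osserman \cite{Oss}. Our flux estimate completes a square as in Modica \cite{Modica}. A critical balance between interior absorption and boundary flux is known in parabolic blow-up \cite{CFQ,RT}. Curvature corrections for large solutions were found in \cite{BM,PL}, and the barrier in Section \ref{S5} is of that type. We prove \eqref{key} with a multiplier built from the adjoint states of all flat layers, in the spirit of Weierstrass's fields of extremals. To our knowledge, \eqref{key} and the two theorems are new.

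\textbf{The paper is organized as follows.} Section \ref{S2} contains the assumptions and the results. Section \ref{S3} proves the integral inequalities and their consequences for the cost. The two theorems are proved in Sections \ref{S4} and \ref{S5}.

\section{Assumptions and statement of main results}\label{S2}

\noindent(\textbf{A1}) $L:\Omega\times\mathbb R^2\to\mathbb R$ and $\ell:\Gamma\times\mathbb R^2\to\mathbb R$ are Carath\'eodory functions, and $\varphi:\mathbb R\to(0,\infty)$ is continuous.

\smallskip
\noindent(\textbf{A2}) The matrix $a$ is symmetric, uniformly elliptic and Lipschitz on $\overline\Omega$. Moreover $a_0\in L^\infty(\Omega)$, $a_0\ge0$ and $a_0\not\equiv0$.

\smallskip
\noindent(\textbf{A3}) $f$ and $g$ are Carath\'eodory functions, nondecreasing in $y$ and zero at $y=0$. The function $f$ is $C^1$ in $y$, and $f_y$ is bounded on $\Omega\times[-M,M]$ for each $M$.

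\smallskip
\noindent(\textbf{A4}) There is a continuous nondecreasing function $f_0$ on $[0,\infty)$, positive on $(0,\infty)$, such that $f_0(s)/s\to\infty$ and $-f(x,-s)/f_0(s)\to1$ as $s\to\infty$, uniformly in $x$. We set $h(s):=(2\int_0^sf_0)^{1/2}$.

\smallskip
\noindent(\textbf{A5}) There are continuous functions $\omega,Q$ on $[0,\infty)$ and a constant $c_0\ge0$ such that $\omega\ge0$, $Q(0)=0$, and both $\omega$ and $Q+c_0h^2$ are nondecreasing. Put $G:=\omega h^2$. For all $\epsilon,M>0$ there are $r_1\in L^1(\Omega)$ and $r_2\in L^1(\Gamma)$ with
\begin{align*}
|L(x,y,\mu^{(1)})+G(s)|&\le\epsilon\big(G(s)+f_0(s)h(s)\big)+r_1(x),\\
|\ell(x,y,\mu^{(2)})+Q(s)|&\le\epsilon\big(|Q(s)|+h(s)^2\big)+r_2(x)
\end{align*}
for a.a. $x$, whenever $y\le M$, $s=y^-$ and $|\mu^{(1)}|,|\mu^{(2)}|\le M$.

\medskip
The remainders in (A5) may have either sign, and $L,\ell,g$ need not be differentiable. Put $\alpha:=(a\nu\cdot\nu)^{1/2}$ and $W(s):=\int_0^s\omega h$. The \emph{critical price} is
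\begin{equation}\label{gamma}
\gamma_*(x):=\limsup_{s\to\infty}\frac{Q(s)+\alpha(x)W(s)}{\alpha(x)^2h(s)^2}\in(-\infty,+\infty],\qquad x\in\Gamma.
\end{equation}

We use the usual notions of semicontinuity. The map $S$ is \emph{upper} (\emph{lower}) \emph{semicontinuous} at a point if every open set which contains (meets) its value there also contains (meets) all nearby values. It is \emph{continuous} if it is both. All spaces carry their norm topologies.

\begin{theorem}\label{T1}
Assume {\rm(A1)--(A5)}. Let $(\bar\mu,\bar\lambda)\in\Pi\times\Lambda$ and $m_*:=\essinf_\Gamma\big(\varphi(\bar\mu^{(2)})-\gamma_*\big)$.
\begin{itemize}
\item[\rm(i)] If $m_*>0$, then on a neighborhood of $(\bar\mu,\bar\lambda)$ the function $V$ is finite and continuous, and $S$ is upper semicontinuous with nonempty compact values in $Y\times U$. Moreover, $S$ is continuous at $(\bar\mu,\bar\lambda)$ if and only if $S(\bar\mu,\bar\lambda)$ is a singleton.
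\item[\rm(ii)] If $m_*<0$, then $V(\bar\mu,\lambda)=-\infty$ and $S(\bar\mu,\lambda)=\emptyset$ for every $\lambda\in\Lambda$.
\end{itemize}
\end{theorem}

Theorem \ref{T1} drops the restrictions of \cite{SD} on the dimension and on lower bounds for $L,\ell$. In exchange it requires superlinear absorption and upper growth bounds, which \cite{SD} does not. We do not decide the case $m_*=0$ in general. The next theorem settles it for critical powers and a constant price. Let $H$ be the sum of the principal curvatures of $\Gamma$, positive for a ball, and let $H^+:=\max\{H,0\}$.

\begin{theorem}\label{T2}
Assume {\rm(A1)--(A3)} with $\Gamma\in C^3$, $A=-\Delta+a_0$ and $f=|y|^{p-1}y$, $p>1$. Take $f_0=s^p$, so that $h^2=\frac2{p+1}s^{p+1}$. Let $\beta,\kappa\ge0$ with $\beta+\kappa>0$. Suppose that {\rm(A5)} holds with $G=2\beta f_0h$ and $Q=\kappa h^2$, and with its right-hand sides replaced by $\epsilon s^{p+1}+r_1$ and $\epsilon s^{(p+3)/2}+r_2$, respectively. Then $\gamma_*=\beta+\kappa$. Put
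$$\gamma_1:=\gamma_*+\frac{p-1}{2(p+3)}\,\beta,\qquad \zeta_*:=\Big(\sqrt{\tfrac2{p+1}}\;\gamma_1H^+\Big)^{2/(p-1)}.$$
Fix $(\mu,\lambda)$ and replace $\varphi$ by the constant $\gamma_*+\delta$. Let $V_\delta$ be the optimal value and, for $\delta>0$, let $(y_\delta,u_\delta)$ be any solution. Then, as $\delta\downarrow0$,
$$\delta^{\frac2{p-1}}y_\delta\to-\zeta_*\ \text{ in }L^{p+1}(\Gamma),\qquad \delta^{\frac{p+1}{p-1}}u_\delta\to-h(\zeta_*)\ \text{ in }L^2(\Gamma),$$
$$\delta^{\frac{p+3}{p-1}}V_\delta\to-\frac{p-1}{p+3}\int_\Gamma h(\zeta_*)^2\,d\sigma<0.$$
In particular, $V_0=-\infty$.
\end{theorem}

The limits do not depend on $\mu$, $\lambda$ or $g$. For $p=3$ the limiting boundary state is proportional to $H^+$.

\begin{example}{\rm
Let $A=-\Delta+1$ and $b_1,b_2>0$. For $f=|y|^{p-1}y$, $L=-b_1|y|^{m_1}$ and $\ell=-b_2|y|^{m_2}$ with $m_1,m_2>0$, the critical exponents are $m_1=\frac{3p+1}2$ and $m_2=p+1$ in every dimension. We have $\gamma_*=0$ if both exponents are subcritical, and $\gamma_*=\infty$ if one is supercritical. If both are critical, then
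$$\gamma_*=b_1\sqrt{\frac{p+1}8}+b_2\,\frac{p+1}2 .$$
For $f=\sinh y$, $L=-b_1e^{3|y|/2}$ and $\ell=-b_2e^{|y|}$ we get $\gamma_*=b_1+b_2$. Adding tracking terms $(y-\mu^{(i)})^2$ changes none of these values.}
\end{example}

\section{Auxiliary results}\label{S3}

Throughout, (A1)--(A5) hold. We omit $dx$ and $d\sigma$, write $\|\cdot\|$ for the norm of $U$, and put $t(x):={\rm dist}(x,\Gamma)$. Further, $\langle\xi,\xi'\rangle_a:=a\xi\cdot\xi'$ and $|\xi|_a^2:=\langle\xi,\xi\rangle_a$. The functions $h,f_0h,G,Q,W$ are extended by zero to $s<0$.

It is convenient to change signs. Put
$$z:=-y,\qquad w:=-u-\lambda^{(1)},\qquad \psi:=\lambda^{(2)}-\lambda^{(1)},\qquad \hat f(x,s):=-f(x,-s).$$
Then \eqref{P3} becomes $w\ge g(x,-z)+\psi$. Equation \eqref{P2} means that $z\in H^1(\Omega)$, $\hat f(\cdot,z)\in L^1(\Omega)$ and
\begin{equation}\label{weak}
\int_\Omega\big(\langle\nabla z,\nabla v\rangle_a+a_0zv+\hat f(x,z)v\big)=\int_\Gamma wv\qquad\forall v\in H^1(\Omega)\cap L^\infty(\Omega).
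\end{equation}

\begin{lemma}\label{L1}
{\rm(a)} For $w\in U$, equation \eqref{weak} has a unique solution $z_w\in Y$. If $w_n\rightharpoonup w$ in $U$, then $z_{w_n}\to z_w$ in $Y$.

{\rm(b)} If $w\in L^r(\Gamma)$, then $\|z_w\|_{L^\infty(\Omega)}\le C\|w\|_{L^r(\Gamma)}$.

{\rm(c)} If $w_1\le w_2$ a.e. on $\Gamma\cap\{z_{w_1}>z_{w_2}\}$, then $z_{w_1}\le z_{w_2}$.

{\rm(d)} Let $w\ge0$, and let $\underline z$ be $C^{1,1}$ on a thin strip $\{t\le t_0\}$ with $\underline z\le0$ on $\{t=t_0\}$. Suppose that $A\underline z+\hat f(x,\underline z)\le0$ in the strip and $\partial_{n_A}\underline z\le w$ on $\Gamma$, at almost all points where $\underline z>0$. Then $\underline z\le z_w$ in the strip.
\end{lemma}

\begin{proof}
Part (a) is \cite[Theorem 3.1]{CW} for $N\ge3$, since $U$ embeds compactly in $H^{-1/2}(\Gamma)$. For $N=2$ see \cite[Lemma 3.1]{SD}. Part (b) is \cite[Theorem 4.7]{Tr}. For (c), test the difference of the equations with $v=\min\{(z_{w_1}-z_{w_2})^+,1\}$. This gives $\int_\Omega(|\nabla v|_a^2+a_0v^2)\le0$, so $v=0$. In (d) we have $z_w\ge0$ by (c), and the same argument applies to $(\underline z-z_w)^+$ extended by zero.
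\end{proof}

For $w_j:=\min\{w,j\}$, the states $z_{w_j}$ are therefore bounded above and increase to $z_w$ a.e. in $\Omega$ and on $\Gamma$. We refer to this as \emph{truncation}. We call $w$ \emph{admissible for $\lambda$} if $w\ge g(x,-z_w)+\psi$.

\begin{lemma}\label{L2}
Let $\lambda_n\to\lambda$ in $\Lambda$.

{\rm(a)} Every $w\ge|\psi|$ is admissible for $\lambda$. Every admissible $w$ satisfies $z_w\ge-C\|\lambda\|_\Lambda$.

{\rm(b)} If $w$ is admissible for $\lambda$, there are $w_n\to w$ in $U$ with $w_n$ admissible for $\lambda_n$.

{\rm(c)} If $w_n$ is admissible for $\lambda_n$ and $w_n\rightharpoonup w$, then $w$ is admissible for $\lambda$.
\end{lemma}

\begin{proof}
(a) If $w\ge|\psi|$, then $z_w\ge0$ and so $g(x,-z_w)\le0$. Now let $w$ be admissible. Where $z_w<z_{-|\psi|}\le0$ we have $w\ge\psi\ge-|\psi|$. Hence $z_w\ge z_{-|\psi|}$, and Lemma \ref{L1}(b) applies.

(b) Take $w_n=w+(\psi_n-\psi)^+$. Then $z_{w_n}\ge z_w$, so $w_n\ge g(x,-z_w)+\psi_n\ge g(x,-z_{w_n})+\psi_n$.

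(c) Along a subsequence, $g(x,-z_{w_n})\to g(x,-z_w)$ a.e. By Egorov's theorem the convergence is uniform, with bounded limit, outside a set of arbitrarily small measure. There the constraint passes to the weak limit.
\end{proof}

We come to the two basic inequalities. A \emph{profile} is a function $k\in C^1([T,\infty))$, $T\ge0$, such that $k(T)=0$ and
$$k'(s)>0,\qquad k(s)k'(s)\le\hat f(x,s)\qquad\text{for } s>T \text{ and a.a. } x.$$
Let $\omega$ be any continuous, nonnegative, nondecreasing function which is constant for large $s$. Let $D$ be a primitive of $1/k$ on $(T,\infty)$; note that $D(T+)=-\infty$. Let $\tilde\omega:=\omega\circ D^{-1}$, extended to $\mathbb R$ by its final constant value. Define
$$\Psi(s,\tau):=\int_0^\tau\tilde\omega(D(s)+\tau')\,d\tau'\ \ge\ \tau\omega(s),\qquad W_k(s):=\int_T^s\omega k$$
for $s>T$ and $\tau\ge0$. Both $k$ and $W_k$ are extended by zero below $T$.

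\begin{lemma}\label{L3}
Let $k,\omega$ be as above and let $z=z_w$ be bounded above. Let $\rho\in C^{1,1}(\overline\Omega)$ be nonnegative and zero on $\Gamma$, and let $\eta\ge0$ be Lipschitz on $\overline\Omega$. Put
$$e:=\nabla z+k(z)\nabla\rho,\qquad \mathcal B:=k'(z)(1-|\nabla\rho|_a^2)+\dv(a\nabla\rho).$$
Then, with $k,k',\omega,W_k$ evaluated at $z$,
\begin{align}
\int_\Gamma\eta k\,\big(w-\alpha|\nabla\rho|_a\,k\big)&\ge\int_{\Omega\cap\{z>T\}}\big(\eta k'|e|_a^2+k\langle e,\nabla\eta\rangle_a+\eta k^2\mathcal B\big),\label{I}\\
\int_\Gamma\alpha|\nabla\rho|_aW_k&\ge\int_{\Omega\cap\{z>T\}}\big(\omega k^2|\nabla\rho|_a^2+k^2\Psi(z,\rho)\mathcal B-W_k\dv(a\nabla\rho)\big).\label{II}
\end{align}
\end{lemma}

\begin{proof}
Note that $a\nabla\rho\cdot\nu=-\alpha|\nabla\rho|_a$ on $\Gamma$. Testing \eqref{weak} with $\eta k(z)$ gives
$$\int_\Gamma\eta kw\ge\int_{\Omega\cap\{z>T\}}\big(\eta k'(|\nabla z|_a^2+k^2)+k\langle\nabla z,\nabla\eta\rangle_a\big).$$
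Substitute $k'|\nabla z|_a^2=k'|e|_a^2-\langle\nabla(k^2),\nabla\rho\rangle_a-k'k^2|\nabla\rho|_a^2$ and integrate the middle term by parts. This yields \eqref{I}.

For \eqref{II}, put $P(s,\tau):=k(s)\Psi(s,\tau)$. Then
$$P_\tau=k\,\tilde\omega(D+\tau),\qquad P_s=k'\Psi+\tilde\omega(D+\tau)-\omega\ \ge0,$$
where the sign comes from the monotonicity of $\omega$. Thus $P$ extends to a $C^1$ function on $[T,\infty)\times[0,\infty)$ which vanishes for $s=T$ and for $\tau=0$. With $\Theta:=kP-W_k$ we have
$$P_\tau-kP_s=\omega k-k'P,\qquad \Theta_s=2kP_s-P_\tau,\qquad\Theta_\tau=kP_\tau .$$
Extend $P$ and $\Theta$ by zero for $s<T$. The test function $P(z,\rho)$ is nonnegative, bounded and zero on $\Gamma$. Hence
$$0\ge\int_{\Omega\cap\{z>T\}}\big(P_s|\nabla z|_a^2+P_\tau\langle\nabla z,\nabla\rho\rangle_a+kk'P\big).$$
By the three identities above, the integrand equals
$$P_s|e|_a^2-\langle\nabla[\Theta(z,\rho)],\nabla\rho\rangle_a+\omega k^2|\nabla\rho|_a^2+kk'P\,(1-|\nabla\rho|_a^2).$$
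Drop the first term and integrate the second by parts. Since $\Theta=-W_k$ on $\Gamma$, we obtain \eqref{II}.
\end{proof}

For each $\epsilon\in(0,\frac1{10})$ there is $\rho_\epsilon\in C^{1,1}(\overline\Omega)$, zero on $\Gamma$ and positive in $\Omega$, with
\begin{equation}\label{rho}
|\nabla\rho_\epsilon|_a\le1-\epsilon\ \text{ in }\Omega,\qquad|\nabla\rho_\epsilon|_a\ge1-2\epsilon\ \text{ on }\Gamma.
\end{equation}
Indeed, $t$ is $C^{1,1}$ near $\Gamma$. Choose a smooth $m$ with $1-2\epsilon<m\alpha<1-\epsilon$ on $\Gamma$. On a thin strip, $m>0$ and $|\nabla(mt)|_a\le1-\epsilon$. Take $\rho_\epsilon=\chi(mt)$, extended by a constant. Here $\chi$ is smooth, $0\le\chi'\le1$, $\chi$ is the identity near $0$, and $\chi(mt)$ is constant near the inner edge of the strip.

\begin{lemma}\label{L4}
Let $\theta>0$ be Lipschitz on $\Gamma$ and let $\epsilon>0$. For every sufficiently large $T$ there is $T'>T$ such that, for all $w\in U$ and $z=z_w$,
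\begin{align}
\int_{\Gamma\cap\{z>T'\}}\theta\alpha^2h(z)^2&\le(1+\epsilon)\int_{\Gamma\cap\{z>T\}}\theta w^2,\label{a}\\
\int_{\Omega\cap\{z>T'\}}G(z)&\le(1+\epsilon)\int_{\Gamma\cap\{z>T\}}\alpha W(z),\label{b}\\
\int_{\Omega\cap\{z>T'\}}f_0(z)h(z)&\le C\int_{\Gamma\cap\{z>T\}}w^2.\label{c}
\end{align}
The constant $C$ depends only on $a$. Any larger $T'$ also works.
\end{lemma}

\begin{proof}
It suffices to treat small $\epsilon$ and to obtain factors $1+O(\epsilon)$. By truncation we may assume that $z$ is bounded above. Since $h^2\le2sf_0$, we have $h'=f_0/h\ge(f_0/2s)^{1/2}\to\infty$. Hence, for large $T$,
$$k:=(1-\epsilon)(h-h(T))$$
is a profile, and $b_T:=\inf_{s>T}k'(s)\to\infty$ as $T\to\infty$. Take $\rho=\rho_\epsilon$. Then $\mathcal B\ge\epsilon b_T/2$ on $\{z>T\}$ for large $T$. Define $T'$ by $h(T')=h(T)/\epsilon$, so that $k\ge(1-\epsilon)^2h$ on $[T',\infty)$.

Let $\eta$ be a positive Lipschitz extension of $\theta\alpha$. The integrand on the right of \eqref{I} is at least $k^2\big(\eta\epsilon b_T/2-|\nabla\eta|_a^2/(4\eta b_T)\big)$, which is nonnegative for large $T$. Thus $(1-2\epsilon)\int_\Gamma\theta\alpha^2k^2\le\int_\Gamma\theta\alpha kw$. By the Cauchy--Schwarz inequality,
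\begin{equation}\label{kflux}
(1-2\epsilon)^2\int_\Gamma\theta\alpha^2k^2\le\int_{\Gamma\cap\{z>T\}}\theta w^2.
\end{equation}
This gives \eqref{a}. Testing \eqref{weak} with $k(z)$ gives $\int_\Omega\hat fk\le\int_\Gamma wk$. Together with \eqref{kflux} for $\theta=1$, this proves \eqref{c}.

Finally, apply \eqref{II} with the function $\omega$ of (A5), made constant above $\sup z$. We have $\Psi(z,\rho)\ge\rho\omega$ and $W_k\le\omega k^2/(2b_T)$. So the integrand on the right is at least
$$\omega k^2\big(|\nabla\rho|_a^2+\epsilon b_T\rho/2-C_\epsilon/b_T\big).$$
Near $\Gamma$ we have $|\nabla\rho|_a^2\ge1-4\epsilon$, and elsewhere $\rho$ has a positive lower bound. Hence the bracket is at least $1-5\epsilon$ for large $T$. Since $W_k\le W$, \eqref{b} follows.
\end{proof}

Fixing $T$ in \eqref{b} gives \eqref{key} when $\alpha=1$. In the same way,
\begin{equation}\label{glob}
\int_\Gamma\alpha^2h(z_w)^2\le(1+\epsilon)\|w\|^2+C_\epsilon,\qquad\int_\Omega f_0(z_w)h(z_w)\le C(1+\|w\|^2).
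\end{equation}
By (A5) and Lemma \ref{L2}(a), the state cost
$$E(w,\mu):=\int_\Omega L(x,-z_w,\mu^{(1)})+\int_\Gamma\ell(x,-z_w,\mu^{(2)})$$
is therefore well defined in $[-\infty,\infty)$ for admissible $w$.

Suppose that $\gamma_*$ is finite at one point. Since $Q\ge-c_0h^2$ and $W\ge0$, we then have $|Q|+W\le Ch^2$ for $s\ge1$. The quotients in \eqref{gamma} are thus Lipschitz in $x$, uniformly in $s\ge1$. So $\gamma_*$ is finite and Lipschitz on $\Gamma$, and the upper limit is uniform in $x$ by Dini's theorem.

\begin{lemma}\label{L5}
Let $\gamma_*$ be finite, let $\theta>\max\{\gamma_*,0\}$ be Lipschitz on $\Gamma$, and let $M>0$. On the set of pairs $(w,\mu)$ with $z_w\ge-M$ and $\|\mu\|_\Pi\le M$ the following hold.

{\rm(a)} $E$ is finite and norm continuous.

{\rm(b)} $I(w,\mu):=\int_\Gamma\theta w^2+E(w,\mu)$ is bounded from below.

{\rm(c)} If $w_n\rightharpoonup w$ and $\mu_n\to\mu$, then $I(w,\mu)\le\liminf I(w_n,\mu_n)$.
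\end{lemma}

\begin{proof}
In (a) and (c) we may assume that $z_n:=z_{w_n}\to z:=z_w$ a.e. in $\Omega$ and on $\Gamma$.

(a) Finiteness follows from Lemma \ref{L4}. Let $w_n\to w$. Then $\int_{\Gamma\cap\{z_n>T\}}w_n^2\to0$ as $T\to\infty$, uniformly in $n$. By \eqref{a}, the functions $h(z_n)^2$ are uniformly integrable on $\Gamma$. By \eqref{b} and \eqref{c}, so are $G(z_n)$ and $f_0(z_n)h(z_n)$ in $\Omega$. Now (A5) and Vitali's theorem apply.

(b) Subtract a small positive constant from $\theta$ to get $\theta_1>\max\{\gamma_*,0\}$. Then $Q+\alpha W\le\theta_1\alpha^2h^2$ on $\Gamma$ for large $s$. By (A5) and Lemma \ref{L4} for $\theta_1$, for large $T$,
\begin{align*}
&\int_{\Omega\cap\{z>T'\}}(L+r_1)+\int_{\Gamma\cap\{z>T'\}}(\ell+r_2)\\
&\quad\ge-\int_{\Gamma\cap\{z>T'\}}(Q+\alpha W+C\epsilon h^2)-C\int_{\Gamma\cap\{T<z\le T'\}}h^2-C\epsilon\int_{\Gamma\cap\{z>T\}}w^2\\
&\quad\ge-\int_{\Gamma\cap\{z>T\}}(\theta_1+C\epsilon)w^2-C\int_{\Gamma\cap\{T<z\le T'\}}h^2,
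\end{align*}
with $C$ independent of $\epsilon$, $T$ and $T'$. Fix $\epsilon$ so that $\theta_1+C\epsilon\le\theta$; this also fixes $r_1$ and $r_2$. Then $I\ge I_T$, where
\begin{align*}
I_T(w,\mu):={}&\int_{\Gamma\cap\{z\le T\}}\theta w^2+\int_{\Omega\cap\{z\le T'\}}L+\int_{\Gamma\cap\{z\le T'\}}\ell\\
&-\int_{\Omega\cap\{z>T'\}}r_1-\int_{\Gamma\cap\{z>T'\}}r_2-C\int_{\Gamma\cap\{T<z\le T'\}}h^2 .
\end{align*}
For fixed $T$ and $T'$, all integrands except the first have fixed integrable majorants. This proves (b).

(c) Choose $T$ and $T'$ so that the corresponding level sets of the limit $z$ are null in $\Omega$ and in $\Gamma$. This excludes only countably many values. The indicator functions then converge a.e., and $w_n1_{\{z_n\le T\}}\rightharpoonup w1_{\{z\le T\}}$. Hence $\liminf I(w_n,\mu_n)\ge I_T(w,\mu)$. As $T\to\infty$, $I_T(w,\mu)\to I(w,\mu)$ by dominated convergence.
\end{proof}

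\section{Proof of the first main result}\label{S4}

\noindent\textbf{(i) Existence and semicontinuity above the critical price}

\smallskip
The condition $m_*>0$ is open in $\bar\mu$, so it suffices to argue at $(\bar\mu,\bar\lambda)$. Choose $\delta>0$ such that $\theta:=\max\{\gamma_*,0\}+\delta$ satisfies $\varphi(\mu^{(2)})\ge\theta+\delta$ for all $\mu$ near $\bar\mu$. In terms of $w$,
\begin{equation}\label{split}
J=I(w,\mu)+\int_\Gamma\big(\varphi(\mu^{(2)})(w+\lambda^{(1)})^2-\theta w^2\big).
\end{equation}
By Lemmas \ref{L2}(a) and \ref{L5}(b), $J\ge\frac\delta2\|w\|^2-C$ for admissible $w$, uniformly for parameters near $(\bar\mu,\bar\lambda)$. In particular, $V$ is finite there.

Let $(\mu_n,\lambda_n)\to(\bar\mu,\bar\lambda)$, and let $w_n$ be admissible for $\lambda_n$ with cost $J_n\le V(\mu_n,\lambda_n)+1/n$. Lemmas \ref{L2}(b) and \ref{L5}(a) give $\limsup V(\mu_n,\lambda_n)\le V(\bar\mu,\bar\lambda)$. So $\{w_n\}$ is bounded, and along a subsequence $w_n\rightharpoonup\bar w$. The limit is admissible for $\bar\lambda$; let $\bar J$ be its cost. From \eqref{split} and Lemma \ref{L5}(c),
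$$V(\bar\mu,\bar\lambda)\ge\limsup J_n\ge\bar J+\delta\limsup\|w_n-\bar w\|^2 .$$
Hence $\bar w$ is optimal and $w_n\to\bar w$ in $U$. It follows that $z_{w_n}\to z_{\bar w}$ in $Y$ and $J_n\to V(\bar\mu,\bar\lambda)$.

For constant parameters, this shows that $S(\bar\mu,\bar\lambda)$ is nonempty and compact. In general it shows that $V$ is continuous, and that every sequence of perturbed solutions has a cluster point in $S(\bar\mu,\bar\lambda)$. The latter gives upper semicontinuity, and also continuity if $S(\bar\mu,\bar\lambda)$ is a singleton.

Conversely, let $w_1\ne w_2$ be optimal. We use a standard tilting argument; compare \cite{CH}. Put $\xi={\rm sign}(w_1-w_2)$ and $\lambda_\tau=\bar\lambda-\tau(\xi,\xi)$ with $\tau>0$. The admissible $w$ do not change. The cost changes by $-2\tau\int_\Gamma\varphi(\bar\mu^{(2)})\xi w$ plus a constant. So every optimal $w_\tau$ for $(\bar\mu,\lambda_\tau)$ satisfies
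$$\int_\Gamma\varphi(\bar\mu^{(2)})\xi w_\tau\ge\int_\Gamma\varphi(\bar\mu^{(2)})\xi w_1>\int_\Gamma\varphi(\bar\mu^{(2)})\xi w_2 .$$
Thus $w_\tau$ stays away from $w_2$ as $\tau\to0$, and $S$ is not lower semicontinuous.

\medskip
\noindent\textbf{(ii) Unboundedness below the critical price}

\smallskip
Let $x_0\in\Gamma$ be a Lebesgue point of $\varphi(\bar\mu^{(2)})$ whose value $\varphi_0$ is less than $\gamma_*(x_0)$. Put $\alpha_0=\alpha(x_0)$, $Q_1=Q+c_0h^2\ge0$ and $\Sigma=h^2+Q_1+W$.

We first choose levels $s_n\to\infty$. If $W/h^2$ is bounded on $[1,\infty)$, let them realize the upper limit $\gamma_*(x_0)$. Otherwise choose them so that $W/h^2$ attains its maximum over $[1,s_n]$ at $s_n$. In both cases $(Q_1+\alpha_0W)/h^2$ tends along $s_n$ to a limit in $(c_0+\varphi_0\alpha_0^2,\infty]$. Hence there are $c_1,C>0$ such that, for $s=s_n$ with $n$ large,
\begin{gather}
Q(s)+\alpha_0W(s)-\varphi_0\alpha_0^2h(s)^2\ge c_1\Sigma(s),\label{gap}\\
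W(s')\le C\,\Sigma(s)\,h(s')^2/h(s)^2\quad\text{for }1\le s'\le s.\label{rec}
\end{gather}

Fix a small $\epsilon>0$. Below, $s=s_n$ is large depending on $\epsilon$, and $C,C_1$ are independent of $\epsilon$ and $n$. Choose balls $B_1\Subset B_2$ centered at $x_0$ so that the sets $\Gamma_i=\Gamma\cap B_i$ satisfy
$$|\alpha-\alpha_0|\le\epsilon\ \text{ on }\Gamma_2,\qquad\int_{\Gamma_2}\varphi(\bar\mu^{(2)})\le(\varphi_0+\epsilon)|\Gamma_2|,\qquad|\Gamma_1|\ge(1-\epsilon)|\Gamma_2| .$$
Let $\chi$ be smooth with values in $[0,1]$, equal to $0$ near $\overline{B_1}$ and to $1$ outside $B_2$.

\smallskip
\emph{Step 1. A barrier.} For $0\le s'\le s$ put
$$\tilde h(s'):=\big(h(s')^2+\epsilon^2h(s)^2(1+s'/s)\big)^{1/2},\qquad\text{so that}\quad\epsilon h(s)\le\tilde h\le(1+\epsilon)h(s).$$
The solution of $Z'=-\tilde h(Z)$, $Z(0)=s$, reaches $0$ at a time $\tau_s\le s/(\epsilon h(s))$. Since $h(s)/s\to\infty$, we have $\tau_s\to0$. On $[0,\tau_s]$,
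$$Z''=f_0(Z)+\epsilon^2h(s)^2/(2s).$$
Extend $Z$ as a $C^2$ function which is negative on $(\tau_s,\infty)$, and set
$$\varrho:=\frac{\rho_\epsilon}{1-4\epsilon}+\tau_s\chi,\qquad\underline z:=Z(\varrho).$$
The set $\{\underline z>0\}$ lies in $B_2$ and in a strip shrinking to $\Gamma$. On it, \eqref{rho} gives $1+\epsilon\le|\nabla\varrho|_a^2\le1+C\epsilon$. Therefore, on this set,
$$\dv(a\nabla\underline z)\ge(1+\epsilon)f_0(\underline z)+\frac{\epsilon^2h(s)^2}{2s}-C_\epsilon h(s)\ge a_0\underline z+\hat f(x,\underline z).$$
The last step uses $h(s)/s\to\infty$ and the bound $a_0s'+\hat f(x,s')\le(1+\epsilon)f_0(s')+C_\epsilon$ for $s'\ge0$. Also $\partial_{n_A}\underline z\le(1+C_1\epsilon)\alpha_0h(s)$ on $\Gamma\cap\{\underline z>0\}$. Hence
$$w:=(1+C_1\epsilon)\alpha_0h(s)1_{\Gamma_2}+|\psi|$$
is admissible, and $z:=z_w\ge\max\{\underline z,0\}$ by Lemma \ref{L1}. In particular, $z\ge s$ on $\Gamma_1$.

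\smallskip
\emph{Step 2. The cost.} We have $\|w\|^2\le(1+C\epsilon)\alpha_0^2h(s)^2|\Gamma_2|$ and
\begin{equation}\label{c1}
\int_\Gamma\varphi(\bar\mu^{(2)})(w+\lambda^{(1)})^2\le(\varphi_0+C\epsilon)\alpha_0^2h(s)^2|\Gamma_2| .
\end{equation}
The function $\alpha^2\big(h(z)^2-h(s)^21_{\Gamma_1}\big)$ is nonnegative. By \eqref{glob}, its integral over $\Gamma$ is at most $C\epsilon h(s)^2|\Gamma_2|$. So $\int_\Gamma h(z)^2\le(1+C\epsilon)h(s)^2|\Gamma_2|$. By (A5), $\ell\le-(1-\epsilon)Q_1(z)+(c_0+C\epsilon)h(z)^2+r_2$. As $Q_1$ is nonnegative and nondecreasing, we get
\begin{equation}\label{c2}
\int_\Gamma\ell\le\big(-Q(s)+C\epsilon\Sigma(s)\big)|\Gamma_2|+C_\epsilon .
\end{equation}

On short inner normals from $\Gamma_1$ we have $\varrho\le(1+C\epsilon)t/\alpha_0$. Since $G$ is nondecreasing, integration along these normals gives
$$\int_\Omega G(z)\ge(1-C\epsilon)\alpha_0|\Gamma_2|\int_0^{\tau_s}G(Z(\tau))\,d\tau=(1-C\epsilon)\alpha_0|\Gamma_2|\int_0^s\frac G{\tilde h}.$$
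Define $s'$ by $h(s')^2=\epsilon h(s)^2$. On $[s',s]$ we have $\tilde h^2\le(1+2\epsilon)h^2$. So the last integral is at least $(1-\epsilon)(W(s)-W(s'))$, which is at least $W(s)-C\epsilon\Sigma(s)$ by \eqref{rec}. Using $L\le-(1-\epsilon)G+\epsilon f_0h+r_1$ and \eqref{glob}, we obtain
\begin{equation}\label{c3}
\int_\Omega L\le\big(-\alpha_0W(s)+C\epsilon\Sigma(s)\big)|\Gamma_2|+C_\epsilon .
\end{equation}
Adding \eqref{c1}--\eqref{c3} and using \eqref{gap} gives $J\le-(c_1-C\epsilon)\Sigma(s_n)|\Gamma_2|+C_\epsilon$. For $\epsilon<c_1/C$ this tends to $-\infty$. Theorem \ref{T1} is proved.\hfill$\Box$

\section{Proof of the second main result}\label{S5}

Here $\omega=2\beta h'$, $W=\beta h^2$ and $\alpha=1$, so $\gamma_*=\beta+\kappa$. Solutions exist for $\delta>0$ by Theorem \ref{T1}. Put
$$c:=\frac{p+1}{p-1},\quad q:=\frac{p+3}{p+1},\quad G_1:=2h'h^2,\quad\Phi(s):=\int_0^sh,\quad d(s):=\int_s^\infty\frac1h=\frac c{h'(s)},$$
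with $G_1=\Phi=0$ for $s<0$. Then $c>1$, $1<q<2$, $cq=2c-1$ and $(2c-1)\Phi=dh^2$. Moreover, $\Phi$ is a multiple of $h^q$.

Testing \eqref{weak} with $z^+$, after truncation, gives $\int_\Omega(z^+)^{p+1}\le\int_\Gamma wz^+$. With \eqref{glob} and H\"older's inequality this yields, for $z=z_w$ and every $\epsilon>0$,
\begin{equation}\label{size}
\int_\Gamma\Phi(z)+\int_\Omega h(z)^2\le C(1+\|w\|^q),\qquad\int_\Omega\Phi(z)\le\epsilon\|w\|^q+C_\epsilon .
\end{equation}
So for admissible $w$ and $0\le\delta\le1$,
\begin{equation}\label{Jd}
J=(\gamma_*+\delta)\|w\|^2-\kappa\int_\Gamma h(z)^2-\beta\int_\Omega G_1(z)+\mathcal R,\qquad|\mathcal R|\le\epsilon\|w\|^q+C_\epsilon .
\end{equation}

Fix $M$ so large that on $\{t\le1/M\}$ the distance $t$ is $C^3$ and $1+|\Delta t|\le M\min\{1,c-1\}$. Let $\rho=t-Mt^2/2$ on this strip and $\rho=1/(2M)$ elsewhere. Then $\rho\in C^{1,1}(\overline\Omega)$ and
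\begin{equation}\label{rho2}
1-|\nabla\rho|^2=2M\rho,\qquad 1-Mc\le\Delta\rho\le0,\qquad\Delta\rho=-M-H\ \text{ on }\Gamma.
\end{equation}

\begin{lemma}\label{L6}
For every $\epsilon>0$ there is $C_\epsilon$ such that, for all $w\in U$ and with $h,G_1,\Phi$ evaluated at $z_w$,
$$2\gamma_*\int_\Gamma h\,(w-h)+\beta\Big(\int_\Gamma h^2-\int_\Omega G_1\Big)\ge-2\gamma_1\int_\Gamma H\Phi-\epsilon\|w\|^q-C_\epsilon .$$
\end{lemma}

\begin{proof}
By truncation, assume that $z=z_w$ is bounded above. Interior integrals are taken over $\{z>0\}$. We apply Lemma \ref{L3} with $T=0$ and $k=h$. Put
$$\vartheta:=\rho/d(z)=\rho h'(z)/c,\qquad\mathcal D:=\int_\Omega h'|e|^2.$$
By \eqref{rho2}, $\mathcal B=2Mc\vartheta+\Delta\rho$, and $\mathcal B\ge1$ where $\vartheta\ge\frac12$. Inequality \eqref{I} with $\eta=1$ reads
\begin{equation}\label{e1}
\int_\Gamma h\,(w-h)\ge\mathcal D+\int_\Omega h^2(2Mc\vartheta+\Delta\rho).
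\end{equation}
In \eqref{II} take $\omega=\min\{2h',n\}$ and $D=-d$. For large $n$ we have $\omega h^2=G_1$ and $W_k=h^2$ at $z$. As $n\to\infty$, $\Psi(z,\rho)$ increases to $\Psi_\infty(\vartheta):=-2c\log(1-\vartheta)$, understood as $+\infty$ for $\vartheta\ge1$. Monotone convergence on $\{\vartheta\ge\frac12\}$ and dominated convergence elsewhere show that $\vartheta<1$ a.e. and
\begin{equation}\label{e2}
\int_\Gamma h^2-\int_\Omega G_1\ge\int_\Omega h^2\big(\Psi_\infty(\vartheta)(2Mc\vartheta+\Delta\rho)-4Mc\vartheta-\Delta\rho\big).
\end{equation}

\emph{Claim.} For $R\in C^1[0,1]$ put $\langle R\rangle:=(2c-1)\int_0^1R(\tau)(1-\tau)^{2c-2}d\tau$. If $m=1$ or $m=\Delta\rho$, then for every $\epsilon'>0$,
\begin{equation}\label{avg}
\Big|\int_\Omega mh^2R(\vartheta)-\langle R\rangle\int_\Gamma m\Phi\Big|\le\epsilon'\mathcal D+C_{R,\epsilon'}\int_\Omega\Phi .
\end{equation}

To see this, let $\xi(\vartheta):=(2c-1)\int_0^1R(1-(1-\vartheta)\tau)\,\tau^{2c-2}d\tau$. Then $\xi\in C^1[0,1]$, $\xi(0)=\langle R\rangle$ and $(1-\vartheta)\xi'=(2c-1)(\xi-R)$. From $\nabla z=e-h\nabla\rho$ we get $d(z)\nabla\vartheta=(1-\vartheta)\nabla\rho+\vartheta e/h$. Hence
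$$\nabla\big[\Phi(z)\xi(\vartheta)\big]=-h^2R(\vartheta)\nabla\rho+h\Big(\xi+\frac{\vartheta\xi'}{2c-1}\Big)e .$$
Let $\tilde m\in C^1(\overline\Omega)$ agree with $m$ near $\Gamma$, so that $\big|m-\tilde m|\nabla\rho|^2\big|\le C\rho$. Apply the divergence theorem to $\Phi(z)\xi(\vartheta)\tilde m\nabla\rho$. It bounds the left side of \eqref{avg} by $C\int_\Omega(\rho h^2+h|e|+\Phi)$. Finally, $\rho h^2=(2c-1)\vartheta\Phi\le C\Phi$, and $Ch|e|\le\epsilon'h'|e|^2+C_{\epsilon'}\Phi$ because $h^2/h'$ is a multiple of $\Phi$. The claim follows.

Direct integration gives
$$\langle1\rangle=1,\quad\langle\vartheta\rangle=\frac1{2c},\quad\langle\Psi_\infty\rangle=\frac{2c}{2c-1},\quad\langle\vartheta\Psi_\infty\rangle=\frac{2c}{2c-1}-\frac{2c-1}{2c}.$$
With $\Delta\rho=-M-H$, the factors of $h^2$ on the right of \eqref{e1} and \eqref{e2} therefore have the averages $-H$ and $-H/(2c-1)$.

Inequality \eqref{e2} remains true if $\Psi_\infty$ is replaced by a nonnegative minorant in $C^1[0,1]$ which agrees with it on $[0,1-1/j]$, $j\ge2$. As $j\to\infty$, the averages converge to those above. Fix $j$ large. Multiply \eqref{e1} by $2\gamma_*$ and \eqref{e2} by $\beta$, add, and apply \eqref{avg} with $\epsilon'$ so small that $2\gamma_*\mathcal D$ absorbs the errors containing $\mathcal D$. Since $2\gamma_*+\beta/(2c-1)=2\gamma_1$, the lemma follows from \eqref{size}.
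\end{proof}

Put $\mathcal E(x,s):=h(s)^2-2\gamma_1H(x)\Phi(s)$ for $s\ge0$. Since $\partial_s\mathcal E=2h(h'-\gamma_1H)$, its unique minimizer is $\zeta_*(x)$, and $\mathcal E(x,\zeta_*)=-\frac{p-1}{p+3}h(\zeta_*)^2$.

\begin{lemma}\label{L7}
$\displaystyle\limsup_{\delta\downarrow0}\delta^{2c-1}V_\delta\le\int_\Gamma\mathcal E(x,\zeta_*)$.
\end{lemma}

\begin{proof}
Take $\zeta,b\in C^2(\Gamma)$ with $\zeta>0$ and $(2c-1)b+H>0$. Extend $\zeta,b,H$ to a boundary strip as constants along normals. Let $Z$ be the inverse function of $d$, so that $Z'=-h(Z)$ and $h'(Z(\varrho))=c/\varrho$. Put
$$\tau_0:=\delta\,d(\zeta),\quad\tau:=\tau_0+t,\quad\varrho:=\tau+\tfrac b2(\tau^2-\tau_0^2),\quad z_0:=Z(\tau_0)=\delta^{1-c}\zeta .$$
Then $\varrho=\tau(1+O(\tau))$, $|\nabla\varrho|\ge\partial_t\varrho=1+b\tau$ and $\Delta\varrho=b-H+O(\tau)$. Also $Z(\varrho)/h(Z(\varrho))=O(\tau)$. Writing $Z$ for $Z(\varrho)$, we find
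$$\Delta Z-Z^p-a_0Z=h(Z)\Big(\frac c\varrho(|\nabla\varrho|^2-1)-\Delta\varrho-\frac{a_0Z}{h(Z)}\Big)\ge h(Z)\big((2c-1)b+H-C\tau\big).$$
This is nonnegative on a fixed strip $\{t\le t_0\}$ for all small $\delta$.

Choose $C_2>0$, independent of $\delta$, such that $\underline z:=Z-C_2\rho\le0$ on $\{t=t_0\}$. As $\Delta\rho\le0$, Lemma \ref{L1}(d) applies to $\underline z$ and the admissible flux
$$w:=h(z_0)(1+b\tau_0)+C_2+|\psi| .$$
So $z_w\ge\underline z$ in the strip, and $z_w\ge z_0$ on $\Gamma$. Since $\tau_0h(z_0)^2=(2c-1)\Phi(z_0)$,
\begin{equation}\label{u1}
\|w\|^2=\int_\Gamma\big(h(z_0)^2+2(2c-1)b\,\Phi(z_0)\big)+o(\delta^{1-2c}).
\end{equation}

By convexity, $G_1(\underline z)\ge G_1(Z)-C_2\rho\,G_1'(Z)$. The last term is $O(\tau^{-c-1})$, so its integral over the strip is $O(\delta^{-c})$. In normal coordinates $dx=(1-Ht+O(t^2))\,dt\,d\sigma$. Moreover, $(1+b\tau)G_1(Z)=-\partial_t[h(Z)^2]$ and $(1+b\tau)h(Z)^2=-\partial_t[\Phi(Z)]$. Thus each normal contributes to $\int G_1(Z)$ the amount
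$$\int_0^{t_0}-\partial_t[h(Z)^2]\,(1-Ht-b\tau)\,dt+O(\delta^{2-2c}).$$
After an integration by parts, this equals $h(z_0)^2(1-b\tau_0)-(H+b)\Phi(z_0)+O(\delta^{2-2c})$. Therefore
\begin{equation}\label{u2}
\int_\Omega G_1(z_w)\ge\int_\Gamma\big(h(z_0)^2-(2cb+H)\Phi(z_0)\big)-o(\delta^{1-2c}).
\end{equation}
Insert \eqref{u1} and \eqref{u2} into \eqref{Jd}. Since $\|w\|^q=O(\delta^{1-2c})$, we get
$$\limsup_{\delta\downarrow0}\delta^{2c-1}V_\delta\le\int_\Gamma\Big(h(\zeta)^2+\big[2\gamma_*(2c-1)b+\beta(2cb+H)\big]\Phi(\zeta)\Big).$$
Let $b\to-H/(2c-1)$ and $\zeta\to\zeta_*$ uniformly. The square bracket tends to $-2\gamma_1H$, which proves the lemma.
\end{proof}

We can now prove Theorem \ref{T2}. Let $w_\delta$ and $z_\delta$ correspond to $(y_\delta,u_\delta)$. Put $v_\delta:=\delta^cw_\delta$ and $\zeta_\delta:=\delta^{c-1}z_\delta^+$. In \eqref{Jd} write
$$\gamma_*w^2=\gamma_*(w-h)^2+2\gamma_*h(w-h)+\gamma_*h^2$$
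and apply Lemma \ref{L6}. By homogeneity, for every $\epsilon>0$,
$$\delta^{2c-1}V_\delta\ge\|v_\delta\|^2+\frac{\gamma_*}\delta\|v_\delta-h(\zeta_\delta)\|^2-2\gamma_1\int_\Gamma H\Phi(\zeta_\delta)-\epsilon\|v_\delta\|^q-C_\epsilon\delta^{2c-1}.$$
By \eqref{size}, $\int_\Gamma\Phi(\zeta_\delta)\le C(1+\|v_\delta\|^q)$. As $q<2$, Lemma \ref{L7} shows that $v_\delta$ is bounded and that $v_\delta-h(\zeta_\delta)\to0$ in $U$. Consequently,
$$\int_\Gamma\mathcal E(x,\zeta_*)\le\int_\Gamma\mathcal E(x,\zeta_\delta)\le\delta^{2c-1}V_\delta+o(1)\le\int_\Gamma\mathcal E(x,\zeta_*)+o(1).$$
This gives the limit of $\delta^{2c-1}V_\delta$.

The function $\mathcal E$ is continuous, grows like $s^{p+1}$, and has the unique continuous minimizer $\zeta_*$. So for each $\epsilon>0$,
$$|s-\zeta_*(x)|^{p+1}\le\epsilon+C_\epsilon\big(\mathcal E(x,s)-\mathcal E(x,\zeta_*(x))\big)\qquad(x\in\Gamma,\ s\ge0).$$
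Hence $\zeta_\delta\to\zeta_*$ in $L^{p+1}(\Gamma)$, and then $v_\delta\to h(\zeta_*)$ in $U$. The negative part of $z_\delta$ is uniformly bounded by Lemma \ref{L2}(a), and $u_\delta=-w_\delta-\lambda^{(1)}$. The stated limits of $y_\delta$ and $u_\delta$ follow.

Finally, $H>0$ at a point of $\Gamma$ farthest from the origin, so $\zeta_*\not\equiv0$ and $V_\delta\to-\infty$. Since $V_0\le V_\delta$, we get $V_0=-\infty$. Theorem \ref{T2} is proved.\hfill$\Box$

\begin{thebibliography}{99}\small

\bibitem{BM} C. Bandle and M. Marcus, Dependence of blowup rate of large solutions of semilinear elliptic equations, on the curvature of the boundary, \emph{Complex Var. Theory Appl.} 49 (2004), 555--570.

\bibitem{CW} E. Casas and D. Wachsmuth, A note on existence of solutions to control problems of semilinear partial differential equations, \emph{SIAM J. Control Optim.} 61 (2023); arXiv:2203.12996.

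\bibitem{CFQ} M. Chipot, M. Fila and P. Quittner, Stationary solutions, blow up and convergence to stationary solutions for semilinear parabolic equations with nonlinear boundary conditions, \emph{Acta Math. Univ. Comenian.} 60 (1991), 35--103.

\bibitem{CH} C. Christof and D. Hafemeyer, On the nonuniqueness and instability of solutions of tracking-type optimal control problems, \emph{Math. Control Relat. Fields} 12 (2022); arXiv:2007.08250.

\bibitem{PL} M. del Pino and R. Letelier, The influence of domain geometry in boundary blow-up elliptic problems, \emph{Nonlinear Anal.} 48 (2002), 897--904.

\bibitem{Keller} J. B. Keller, On solutions of $\Delta u=f(u)$, \emph{Comm. Pure Appl. Math.} 10 (1957), 503--510.

\bibitem{KY} B. T. Kien and J.-C. Yao, Semicontinuity of the solution map to a parametric optimal control problem, \emph{Appl. Anal. Optim.} 2 (2018), 93--116.

\bibitem{Modica} L. Modica, Gradient theory of phase transitions with boundary contact energy, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 4 (1987), 487--512.

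\bibitem{Oss} R. Osserman, On the inequality $\Delta u\ge f(u)$, \emph{Pacific J. Math.} 7 (1957), 1641--1647.

\bibitem{RT} A. Rodr\'iguez-Bernal and A. Tajdine, Nonlinear balance for reaction-diffusion equations under nonlinear boundary conditions: dissipativity and blow-up, \emph{J. Differential Equations} 169 (2001), 332--372.

\bibitem{Son1} N. H. Son, On the semicontinuity of the solution map to a parametric boundary control problem, \emph{Optimization} 66 (2017), 311--329.

\bibitem{SD} N. H. Son and T. A. Dao, Upper semicontinuity of the solution map to a parametric boundary optimal control problem with unbounded constraint sets, arXiv:2012.15196.

\bibitem{SD2} N. H. Son and T. A. Dao, Locally H\"older continuity of the solution map to a boundary control problem with finite mixed control-state constraints, \emph{Numer. Funct. Anal. Optim.} 44 (2023), 987--1011.

\bibitem{Son2} N. H. Son and N. B. Giang, Upper semicontinuity of the solution map to a parametric elliptic optimal control problem, \emph{Set-Valued Var. Anal.} 29 (2021), 257--282.

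\bibitem{Tr} F. Tr\"oltzsch, \emph{Optimal Control of Partial Differential Equations: Theory, Methods and Applications}, American Mathematical Society, Providence, 2010.

\end{thebibliography}

\end{document}
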